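# Surveillance of an Omnidirectional Agent by a Differential Drive Robot with Foresight: A Sharp Detection Radius and the Value of a Finite Preview

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that must keep a moving agent within sensor range is sometimes told where the agent is going. We study what this information is worth in the surveillance game between a Differential Drive Robot (DDR), with half-axle $b$ and detection radius $r_d$, and an Omnidirectional Agent (OA). The players are points in an obstacle-free plane, and the DDR chooses its initial pose. At equal maximum speeds, a DDR that knows the OA's whole route can always maintain surveillance forever if and only if $r_d\ge \pi b/(2\sqrt2)$. No finite preview achieves this, whatever the radius. Above the critical radius, a long preview of length $L$ gives a surveillance time of order $L^2$. As $r_d/b\to\infty$, we find the optimal time to leading order, uniformly over all finite previews and all OAs at least as fast as the DDR. At a common speed $V$, this leading term is $\frac{2}{3Vb^2}\left[(L+r_d)^3-(L-r_d)_+^3\right]$.

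## 1. Introduction

A convoy leader may broadcast its plan to its escort, and a tracked vehicle may be committed to the next stretch of its route. In these tasks the pursuer knows part of the future, although it cannot choose it. We ask how much such knowledge helps in the game of Saavedra and Ruiz [1], where a Differential Drive Robot (DDR) keeps an Omnidirectional Agent (OA) inside a disc for as long as it can.

The question is sharpest at equal speeds, the boundary between the slower evader of [2] and the faster evader of [1]. An omnidirectional pursuer would simply copy the OA's velocity. A DDR, however, loses forward speed whenever it turns, and it has no spare speed with which to recover. If it knows the route, it can cut the corners and spend the time saved on turning. Can this be done for every route, with one fixed sensor range? How much of the route must be known?

We show that it can be done exactly when the range is at least $\pi/(2\sqrt2)\approx1.1107$ half-axles, and that no finite preview is enough. We then quantify how the surveillance time depends on the preview and on the OA's speed advantage. Since the state includes the previewed arc of the route, it is infinite-dimensional. We therefore construct strategies for both players and verify them directly, instead of integrating Isaacs' equations.

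### 1.1. Previous Work

The closest works are [1] and [2], which construct time-optimal motions for this game without preview. Tracking an OA with a faster DDR is studied at a constant distance in [3] and at a bounded variable distance in [4]. Recent work treats a DDR with a conic sensor [5] and two pursuers with sensing discs [6]. The largest speed ratio at which a DDR can hold an OA straight ahead at distance $y$ is $y/\sqrt{b^2+y^2}$ (compare [3] and [5, Section 2]). This ratio reappears in our evasion strategy.

Knowledge about the opponent has been considered in other forms. In [7] a faster target follows a fixed course, and [8] examines the information needed to exploit an opponent's deviation in a capture game. We know of no earlier result on a DDR that previews an adversarial route of an equally fast or faster agent.

Several of our tools come from elsewhere. Shortest paths through a sequence of convex sets are studied in [9] and are related to taut strings [10]. Comparing length with total turning by an integration by parts goes back at least to Chakerian [11]. Gluing copies of a space along convex sets, so that reflected paths become geodesics of a CAT(0) space, is the idea of Burago, Ferleger and Kononenko [12]. Steering toward a point ahead on the route is the pure pursuit method [13].

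### 1.2. Main contributions

1. We find the smallest detection radius that allows perpetual surveillance of every announced route at equal speeds. Above that radius, we also bound the surveillance time of a faster OA from both sides.
2. For every radius above the critical one, we find the order of the surveillance time under a long finite preview, when the OA is at least as fast as the DDR. We also find the order of the speed advantage that the DDR needs to win forever.
3. For large radii and an OA at least as fast as the DDR, we give explicit strategies that are optimal to leading order for every finite preview.

## 2. Problem definition

We use the kinematic model of [1], in units where the half-axle $b$ and the maximum wheel speed $V_r^{\max}$ equal $1$. The DDR has position $p$ and heading $\theta$. Its wheel speeds $u_1,u_2\in[-1,1]$ give $v=(u_1+u_2)/2$ and $\omega=(u_2-u_1)/2$, so

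$$\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |v|+|\omega|\le1. \tag{1}$$

Controls are measurable. The DDR's *axis* is the unoriented line of its heading. For a unit vector $e$, let $\phi(e,t)\in[0,\pi/2]$ be the angle between $e$ and the axis. Then $|\dot\phi|\le|\omega|$ and $e\cdot\dot p\le|v|\cos\phi$.

Let $\rho=V_a^{\max}/V_r^{\max}$ be the speed ratio, and let $R=r_d/b$. A *route* is a 1-Lipschitz map $\gamma:[0,\infty)\to\mathbb R^2$. At time $t$ the OA is at $\gamma(\rho t)$, which allows every motion of speed at most $\rho$. As in [5], the players are points and there is no collision constraint.

A *strategy with preview* $L\in[0,\infty]$ assigns to each route a solution of (1), including its initial pose. The restriction of this solution to $[0,t]$ may depend only on the restriction of $\gamma$ to $[0,\rho t+L]$. The optimal surveillance time is

$$T(\rho,R,L)=\sup_{\text{strategies}}\ \inf_{\gamma}\ \inf\{t\ge0:\ |\gamma(\rho t)-p(t)|>R\}.$$

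For $L=0$ this is the game of [1, 2], played with nonanticipative pursuer strategies from the DDR's best initial state. For $L=\infty$ the route is announced in advance. We write $x_+=\max(x,0)$ and

$$R_*=\frac{\pi}{2\sqrt2}.$$

## 3. Overview of the solution

**Theorem 1 (announced routes).**

(a) *For every route $\gamma$ there is a DDR trajectory, with position $P(t)$, such that*

$$|\gamma(\tau)-P(t)|^2\le R_*^2+(\tau-t)^2\qquad\text{for all }t,\tau\ge0. \tag{2}$$

*If $R\ge R_*$, then $T(\rho,R,\infty)=\infty$ for $\rho\le1$, and*

$$\frac{2\sqrt{R^2-R_*^2}}{\rho-1}\le T(\rho,R,\infty)\le\frac{2R}{\rho-1}\qquad\text{for }\rho>1.$$

(b) *If $R<R_*$, there are $\rho_0<1$ and $T_0<\infty$, depending only on $R$, such that $T(\rho,R,L)\le T_0$ for all $\rho\ge\rho_0$ and all $L\in[0,\infty]$.*

Thus, below $R_*$, no amount of foresight gives more than a bounded time against an equally fast OA. Above $R_*$, the time grows quadratically with the preview.

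**Theorem 2 (long previews).** *For each $R>R_*$ there is a constant $C=C(R)$ such that the following hold whenever $C\le L<\infty$.*

(a) *For $\rho\ge1$,*

$$\frac{C^{-1}}{\rho-1+L^{-2}}\le T(\rho,R,L)\le\frac{C}{\rho-1+L^{-2}}.$$

(b) *$T(\rho,R,L)$ is infinite if $\rho\le1-C/L^2$, and finite if $\rho\ge1-1/(CL^2)$.*

For large radii we also obtain the leading constant.

**Theorem 3 (large radii).** *As $R\to\infty$, uniformly in $\rho\ge1$ and $0\le L<\infty$,*

$$T(\rho,R,L)=\left(1+O(R^{-1/2})\right)\int_{(L-R)_+}^{L+R}\frac{dy}{\rho-1+\frac1{2y^2}}. \tag{3}$$

*In particular, $T(1,R,L)\sim\frac23\left[(L+R)^3-(L-R)_+^3\right]$.*

The variable $y$ in (3) represents the distance from the DDR to the last previewed point of the route. That point gains $\rho-1$ per unit time from its speed, and about $1/(2y^2)$ more by making the DDR turn.

Section 4 constructs the strategies, and Section 5 deduces the theorems.

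## 4. Motion strategies

### 4.1. Driving along a polygon

In Sections 4.1–4.3, a route parameter $s$, a position $p$ and a clock $c$ are continuous piecewise affine functions of an auxiliary variable $\lambda$. Primes denote derivatives in $\lambda$. The DDR is meant to be at $p(\lambda)$ at time $c(\lambda)$.

**Lemma 1.** *Let $\gamma$ be a route, let $s\ge0$ be nondecreasing, and let $a,\varepsilon\ge0$ and $K\ge1$. Suppose that $|\gamma(s)-p|\le a$ and $|p'|\le Kc'$. Suppose also that, wherever $p'\ne0$,*

$$\left|s-n\cdot(\gamma(s)-p)-c\right|\le\varepsilon,\qquad n=p'/|p'|.$$

*Then, for every $\lambda$ and every $\tau$ in the range of $s$,*

$$|\gamma(\tau)-p|^2\le a^2+K(|\tau-c|+\varepsilon)^2.$$

*Proof.* Choose $\lambda_0$ with $s(\lambda_0)=\tau$, and put $F=|\gamma(\tau)-p|^2$. Then $F(\lambda_0)\le a^2$ and $F'=-2p'\cdot(\gamma(\tau)-p)$.

For $\lambda\le\lambda_0$ we have $s\le\tau$. Wherever $p'\neq0$, it follows that

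$$n\cdot(\gamma(\tau)-p)\le(\tau-s)+n\cdot(\gamma(s)-p)\le\tau-c+\varepsilon .$$

Hence $-F'\le2Kc'(\tau-c+\varepsilon)_+$. Integration over $[\lambda,\lambda_0]$ gives $F\le a^2+K(\tau-c+\varepsilon)_+^2$.

For $\lambda\ge\lambda_0$ we have instead

$$-n\cdot(\gamma(\tau)-p)\le(s-\tau)-n\cdot(\gamma(s)-p)\le c-\tau+\varepsilon,$$

and integration gives $F\le a^2+K(c-\tau+\varepsilon)_+^2$. ∎

**Lemma 2.** *Suppose that $c$ starts at $0$ and $|p'|\le c'$. Suppose that, between any two consecutive pieces on which $p'\ne0$, with directions $n$ and $\tilde n$, the clock increases by at least $\min(R_*|n-\tilde n|,\pi/2)$. Then there is a DDR trajectory with $P(c(\lambda))=p(\lambda)$. Its restriction to $[0,t]$ depends only on the part of $(p,c)$ with $c\le t+2$.*

*Proof.* The map $P$ is well defined and 1-Lipschitz. On each moving piece the DDR drives straight, forward or backward. If $n$ and $\tilde n$ make an angle $\alpha\in[0,\pi]$, aligning the axis takes time $\min(\alpha,\pi-\alpha)\le\pi/2$. Moreover,

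$$R_*|n-\tilde n|=2R_*\sin(\alpha/2)\ge\min(\alpha,\pi/2),$$

because $2R_*\sin(\alpha/2)$ is increasing and concave on $[0,\pi]$ and equals $\alpha$ at $0$ and at $\pi/2$. So the rotation fits in the rest period.

The DDR performs each rotation at the very end of the rest period. Its initial axis is that of the first move if this move begins by time $\pi/2$, and is a fixed line otherwise. These choices require looking less than 2 time units ahead. ∎

### 4.2. Pursuit along a shortest tour

Fix $h>0$ and put $s_i=ih$. Let $\bar\gamma$ be the piecewise affine interpolant of $\gamma$ on this grid. It is a route, and $|\bar\gamma-\gamma|\le h$. Let $D_i$ be the closed disc of radius $R_*$ centered at $\gamma(s_i)$.

Given indices $j<N$ and a point $q$, a *shortest tour* is a sequence $p_j=q,p_{j+1},\dots,p_N$ that minimizes $\sum|p_{i+1}-p_i|$ subject to $p_i\in D_i$ for $i>j$. We call $s_N$ its horizon.

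This is a convex problem. Its optimality conditions give subgradients $n_i$ of the norm at $p_{i+1}-p_i$ such that, with $n_N=0$, each $n_i-n_{i-1}$ lies in the outward normal cone of $D_i$ at $p_i$. Therefore $|n_i|\le1$ and

$$p_{i+1}-p_i=|p_{i+1}-p_i|\,n_i,\qquad (n_i-n_{i-1})\cdot(p_i-\gamma(s_i))=R_*|n_i-n_{i-1}|. \tag{4}$$

If the tour has a nonzero step, we replace every $n_i$ preceding the first such step by the direction of that step. This preserves (4).

The *guide* of the tour is the path $(s,p,n)$ that alternates two kinds of affine pieces.

- In a *move*, $(s,p)$ goes from $(s_i,p_i)$ to $(s_{i+1},p_{i+1})$, while $n=n_i$.
- In a *turn*, $n$ goes from $n_{i-1}$ to $n_i$, while $(s,p)=(s_i,p_i)$.

Along the guide, define

$$\sigma=s-n\cdot(\bar\gamma(s)-p). \tag{5}$$

This function is affine on each piece. In a move, $\sigma'=s'-n\cdot(\bar\gamma\circ s)'+n\cdot p'\ge|p'|$. In a turn, (4) gives $\sigma'=R_*|n'|$. Thus

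$$\sigma'\ge|p'|+R_*|n'|. \tag{6}$$

So $\sigma$ is a clock that leaves enough time for both driving and turning. Also, if $|q-\gamma(s_j)|\le a$ with $a\ge R_*$, convexity gives $|\bar\gamma(s)-p|\le a$ along the whole guide.

**Proposition 1.** *Every route admits a DDR trajectory satisfying (2).*

*Proof.* Take $j=0$ and $q=\gamma(0)$. Since $n_N=0$, the clock $\sigma$ runs from $0$ to $Nh$. By (6), Lemma 2 applies with $c=\sigma$. Lemma 1, with $a=R_*$, $K=1$ and $\varepsilon=0$, then gives (2) for $\bar\gamma$ and $t,\tau\in[0,Nh]$.

Let $h\to0$ and $Nh\to\infty$. Along a subsequence, the poses converge locally uniformly and the controls converge weak-$*$. System (1) is linear in the controls, and the control set is compact and convex. Hence the limit solves (1), and it satisfies (2). ∎

### 4.3. Pursuit by replanning

With a finite preview, the DDR must recompute its tour from time to time. We first show that this changes its direction very little.

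**Lemma 3.** *Consider two shortest tours with the same initial index $j$ and initial point $q$, and with final indices $N\le\tilde N$. If the first has length $\ell>2R_*$, then both have a nonzero step, and the directions $n,\tilde n$ of their first nonzero steps satisfy $|n-\tilde n|\le4R_*/\ell$.*

*Proof.* We use two standard facts.

- Gluing two CAT(0) spaces isometrically along a complete convex subset gives a CAT(0) space [14, Theorem II.11.1].
- In a CAT(0) space, constant-speed geodesics $g,\tilde g$ on $[0,1]$ with a common origin satisfy $\operatorname{dist}(g(\xi),\tilde g(\xi))\le\xi\operatorname{dist}(g(1),\tilde g(1))$ [14, Proposition II.2.2].

Take copies $\Pi_j,\dots,\Pi_N$ of the plane, and glue $\Pi_{i-1}$ to $\Pi_i$ along $D_i$. The result is CAT(0), and its natural projection to the plane is 1-Lipschitz. By the definition of the glued metric, the distance from $q\in\Pi_j$ to $z\in D_N\subset\Pi_N$ is the least length of a tour ending at $p_N=z$.

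Truncate the second tour at index $N$, and call its length $\tilde\ell$. Both tours are then shortest for their own endpoints. Drawing the step from $p_i$ to $p_{i+1}$ in $\Pi_i$ therefore lifts them to geodesics. Their endpoints lie in $D_N$, so $|\ell-\tilde\ell|\le2R_*$ and $\tilde\ell>0$.

For small $\xi$, the two geodesics project to $q+\xi\ell n$ and $q+\xi\tilde\ell\tilde n$. The second fact gives $|\ell n-\tilde\ell\tilde n|\le2R_*$. Hence $\ell|n-\tilde n|\le2R_*+|\ell-\tilde\ell|\le4R_*$. ∎

**Proposition 2.** *Let $1/h\ge2$ be an integer, let $B\ge400/h^2$ be a multiple of 6, and put $\kappa=100/(hB^2)$. One can assign to each route a DDR trajectory such that:*

1. *its restriction to $[0,t]$ depends only on $\gamma$ up to the parameter $t/(1+\kappa)+2B+5$;*
2. *$|\gamma(\tau)-P(t)|\le R_*+5h$ whenever $\tau\ge0$ and $|\tau-t/(1+\kappa)|\le h$.*

*Proof.* Put $a=R_*+h<2$ and $d=\kappa B=100/(hB)\le h/4$. We construct shortest tours $\Gamma_0,\Gamma_1,\dots$, breaking ties by a fixed rule. The tour $\Gamma_k$ has horizon $(k+2)B$. It starts at some $s\le(k+1)B$, within distance $a$ of $\gamma(s)$. The tour $\Gamma_0$ starts at $s=0$ from $\gamma(0)$.

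Given $\Gamma_{k-1}$, let $\ell$ be its length over the window $kB\le s\le(k+1)B$. We join its guide to the next one by a piece called a *junction*, in one of two ways.

*Case $\ell\ge hB/6$.* Follow the guide up to the start of its first nonzero step in the window, and start $\Gamma_k$ there. The rest of $\Gamma_{k-1}$ is a shortest tour of length $\ell>2R_*$. By Lemma 3, the old and new directions satisfy

$$(a+R_*)|n-\tilde n|\le\frac{24R_*(a+R_*)}{hB}\le d. \tag{7}$$

On the junction, $s$ and $p$ are fixed, and the direction passes affinely from $n$ to $\tilde n$. By (5), $\sigma'\ge-a|n'|$ there.

*Case $\ell<hB/6$.* Divide the window into $B/6$ intervals of length 6. On one of them the tour has length less than $h$. Follow the guide to the left end of that interval. On the junction, keep $p$ fixed while $s$ increases by 6, and then start $\Gamma_k$. During this *pause*, $|\bar\gamma(s)-p|\le a$. Define $\sigma$ on the pause by affine interpolation between its values on the two guides. It increases by at least $6-2a>\pi/2$.

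Concatenate all the pieces. Everywhere, $|\bar\gamma(s)-p|\le a$ and $|\sigma-s|\le a$. Let $\delta$ start at $0$, increase affinely by $d$ across each junction, and stay constant elsewhere. Put $c=\sigma+\delta$. By (6) and (7), we have $c'\ge|p'|+R_*|n'|$ outside the pauses. Each pause increases $c$ by more than $\pi/2$. Lemma 2 therefore gives a DDR trajectory $P$.

The $k$th junction lies in $kB\le s\le(k+1)B$, so $\kappa s-2d\le\delta\le\kappa s$. It follows that

$$\left|\frac{c}{1+\kappa}-\sigma\right|\le|\delta-\kappa\sigma|\le2d+2\kappa\le h.$$

Apply Lemma 1 to $\bar\gamma$ and the clock $c/(1+\kappa)$, with $K=2$ and $\varepsilon=h$. For $t,\tau$ as in item 2, it gives

$$|\gamma(\tau)-P(t)|\le h+a+2\sqrt2\,h\le R_*+5h.$$

Finally, $c\le t+2$ implies $s\le t/(1+\kappa)+5$. The construction for $s<(k+1)B$ uses only $\Gamma_0,\dots,\Gamma_k$, and hence only the route up to $(k+2)B$. This proves item 1. ∎

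### 4.4. Pursuit with an adaptive look-ahead distance

To attain the constant in (3), the DDR aims at a point ahead on the route. It looks as far ahead as it can when the route is nearly straight, and it looks nearer when the route bends.

Suppose that $A=\sqrt R\ge32$, that $1\le\rho\le A/2$ and that $L<\infty$. Put

$$\eta=\frac{15}{A},\qquad \beta=\frac12+\frac{16}{A},\qquad H=R-7A,$$

$$y_0=\max(L-H,2A),\qquad y_1=L+H .$$

Then $y_0\le y_1$, $\beta\le1$, and

$$1-\eta-\frac{3\beta}{A^2}\ge1-\frac{16}{A}\ge\frac1{2\beta}. \tag{8}$$

**Proposition 3.** *Under these assumptions,*

$$T(\rho,R,L)\ge\int_{y_0}^{y_1}\frac{dy}{\rho-1+\rho\beta/y^2}.$$

*Proof.* **The path.** Extend $\gamma$ by $\gamma(0)$ to negative parameters. Put $\sigma_0=L-y_0$, and define $\Lambda(\sigma)$ and $\kappa(\sigma)$ by

$$\frac{d\Lambda}{d\sigma}=\rho-1+\rho\kappa,\qquad \kappa=\frac{\beta}{\Lambda^2},\qquad \Lambda(\sigma_0)=y_0. \tag{9}$$

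We construct $p(s)$ for $s\ge\sigma_0$, starting from $p(\sigma_0)=\gamma(\sigma_0)$. Primes now denote derivatives in $s$. Put $\ell=|\gamma(s)-p|$ and $\sigma=s-\ell$. When $\ell>0$, put also

$$n=\frac{\gamma(s)-p}{\ell},\qquad G=1-n\cdot\gamma'(s)\ge0.$$

Two phases alternate, beginning with a wait.

- In a *wait*, $p$ is constant until $\ell=2A$.
- In a *chase*, $p'=\nu n$ with $\nu=\ell^2\left(\Lambda(\sigma)^{-2}+2G/A^2\right)$, until $\ell=A$.

The chase equation is measurable in $s$ and locally Lipschitz in $p$. During a chase,

$$\ell'=1-G-\nu,\qquad \sigma'=G+\nu,\qquad \ell\,|n'|\le|\gamma'-n|\le\sqrt{2G}. \tag{10}$$

Thus $\ell'\le1$ in both phases, and every wait has length at least $A$. So the path is defined for all $s$, and $\sigma$ is nondecreasing.

If $\ell>\Lambda$, then we are in a chase and $\ell'<0$. Since $\Lambda$ is nondecreasing, it follows that $\ell\le\Lambda$ always. In particular $s\le\sigma+\Lambda(\sigma)$, so $\sigma\to\infty$.

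When $\ell\le2A$ in a chase, (10) gives $\ell'\ge-9G$. Every completed chase includes a descent from $2A$ to $A$, and therefore satisfies

$$\eta\int G\,ds\ge\eta A/9>\pi/2. \tag{11}$$

**The timing.** Let $\psi=0$ in a wait. In a chase that began at $s_0$, let

$$\psi=\beta\left(\frac1A-\frac1\ell\right)+\left(\frac\pi2-\eta\int_{s_0}^sG\right)_+ .$$

The DDR is at $p(s)$ at time

$$t=\sigma-\sigma_0+\int_{\sigma_0}^s\kappa\,ds+\psi .$$

By (11), $\psi$ is continuous at the end of a chase. At the start of a chase it jumps up by more than $\pi/2$. During the corresponding time interval we keep $s$ fixed, let $\psi$ increase, and rotate the axis onto $n$.

In a wait, $t'>0$. In a chase, (10) and (8) give

$$t'\ge\nu+\frac{\beta}{\ell^2}+\left(1-\eta-\frac{3\beta}{A^2}\right)G\ge\nu+\frac\beta{\ell^2}+\frac G{2\beta}\ge\nu+\frac{\sqrt{2G}}{\ell}\ge|p'|+|n'| .$$

Hence the motion, with the axis along $n$ during chases, satisfies (1).

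**The preview used.** Initially $\ell=0$, and always $\ell\le\Lambda$. Integration by parts therefore gives

$$0\le\int\kappa\,d\ell=\kappa\ell+\int\frac{2\beta\ell}{\Lambda^3}\,d\Lambda\le\frac{2\beta}{y_0}.$$

Since $ds=d\sigma+d\ell$, we get $t=\int_{\sigma_0}^{\sigma}(1+\kappa)\,d\sigma+E$ with $0\le E\le2$. By (9),

$$\rho t+L=\sigma+\Lambda+\rho E. \tag{12}$$

In particular $s=\sigma+\ell\le\rho t+L$. The construction is therefore a strategy with preview $L$.

**The distance.** We claim that $|\gamma(\sigma)-p|\le6A$. During a wait or a rotation in place, this distance is at most $2\ell\le4A$.

Now let $s_1$ belong to a chase that began at $s_0$, and put $x=\sigma(s_1)$. For $\max(x,s_0)\le s\le s_1$, define

$$\xi=\frac{s-x}{\ell},\qquad Q=\gamma(s)-(s-x)n .$$

Since $\sigma$ increases strictly, $0<\xi<1$ inside this interval. At its right end, $Q=p(s_1)$. At its left end, $|Q-\gamma(x)|\le2(s-x)\le4A$.

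Let $\gamma'_\perp$ be the component of $\gamma'$ orthogonal to $n$. Then $Q'=-Gn+(1-\xi)\gamma'_\perp$, so $|Q'|\le|\gamma'-n|\le\sqrt{2G}$. On the other hand, (10) gives

$$\xi'\ge\frac{1-\xi}{\ell}+\frac{2\xi\ell G}{A^2}\ge\frac{2\sqrt{\xi(1-\xi)}}{A}\sqrt{2G}.$$

Hence

$$\int|Q'|\,ds\le A\int_0^1\frac{d\xi}{2\sqrt{\xi(1-\xi)}}=\frac{\pi A}2<2A,$$

which proves the claim.

As long as $\Lambda\le y_1$, equation (12) gives $|\rho t-\sigma|\le H+A$. Therefore $|\gamma(\rho t)-p|\le H+7A=R$. When $\Lambda$ reaches $y_1$, we have $t\ge\sigma-\sigma_0$, and by (9) this difference equals the stated integral. ∎

### 4.5. Evasion along an announced square

**Proposition 4.** *If $R<R_*$, there is a fixed motion of the OA, of speed $\rho_0<1$ and finite duration, that no DDR trajectory keeps within distance $R$.*

*Proof.* Put $\Delta=\pi/2-\sqrt2R>0$. Choose $S$ with $S(1-\cos(\Delta/8))>3$, and an integer $N>6/\Delta$. The OA travels around a square at speed $\rho_0=1-\Delta/(4S)$. It covers $N+1$ sides, with directions $e_0,\dots,e_N$, and spends time $S$ on each.

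Suppose that surveillance is maintained. Let $w_i$ be the vector from the DDR to the OA at time $iS$. Then

$$J_i:=\int_{iS}^{(i+1)S}(1-e_i\cdot\dot p)\,dt=e_i\cdot(w_{i+1}-w_i)+\frac\Delta4\le2R+\frac\Delta4<3 .$$

The integrand is at least $1-\cos\phi(e_i,t)$, so $\phi(e_i,t)\le\Delta/8$ at some time on each side. Between two consecutive such times the axis turns by at least $\pi/2-\Delta/4$.

The integrand is also at least $|\omega|$. Summing by parts and using $|e_i-e_{i-1}|=\sqrt2$, we obtain

$$N\left(\frac\pi2-\frac\Delta4\right)\le\sum_{i=0}^NJ_i\le2R+\sqrt2RN+(N+1)\frac\Delta4 .$$

Thus $N\Delta/2\le2R+\Delta/4<3$, contrary to the choice of $N$. ∎

### 4.6. Evasion against a finite preview

Let $m(y)=y/\sqrt{1+y^2}$ for $y\ge0$. This function is increasing, and

$$1-m(y)=\frac1{1+y^2+y\sqrt{1+y^2}}\ge\frac1{2(1+y)^2}. \tag{13}$$

**Proposition 5.** *Let $L<\infty$ and $M=L+R$, and suppose that $\rho>m(M)$. Put $g(y)=\rho-m(\min(y,M))$. Then*

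$$T(\rho,R,L)\le\int_{(L-R)_+}^{M+\pi/2}\frac{dy}{g(y)}\le\frac{2R+\pi/2}{\rho-m(M)} .$$

*Proof.* Fix a DDR strategy and a step $0<h<g(M)$, and put $t_j=jh$. Make the route a unit-speed segment on $[0,L]$. Let $z(t)=\gamma(\rho t+L)-p(t)$.

Once the route is defined up to $\rho t_j+L$, the DDR's pose is determined up to time $t_j$. Put $r_j=\max_{i\le j}|z(t_i)|$ and $m_j=m(r_j)$, and let

$$W_j=\max_{|e|=1}\left[e\cdot z(t_j)+m_j\,\phi(e,t_j)\right]\ge|z(t_j)| .$$

We claim that some maximizer $e_j$ satisfies $\cos\phi(e_j,t_j)\le m_j$. By reflection, we may take $e$ in the same quadrant of the DDR's frame as $z=z(t_j)$. The bracket is then $|z|\cos(\phi-\alpha)+m_j\phi$ for some $\alpha\in[0,\pi/2]$. Its derivative in $\phi$ is at least $m_j-r_j\sin\phi$, which is nonnegative when $\cos\phi\ge m_j$. This proves the claim.

Extend the route by a unit-speed segment of length $\rho h$ in the direction $e_j$. On $[t_j,t_{j+1}]$ we have $\cos\phi(e_j,t)\le m_j+h$, so

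$$\frac d{dt}\left[e_j\cdot z+m_j\phi(e_j,t)\right]\ge\rho-(m_j+h)|v|-m_j|\omega|\ge\rho-m_j-h .$$

Since $m_{j+1}\ge m_j$, it follows that $W_{j+1}-W_j\ge h(\rho-m_j-h)$.

Until the OA escapes, $r_j\le M$. So $W_j$ increases, and $r_j\le W_j\le M+\pi/2$. Hence $\rho-m_j\ge g(W_j)$. As $g$ is nonincreasing,

$$\int_{W_j}^{W_{j+1}}\frac{dy}{g(y)}\ge\frac{W_{j+1}-W_j}{g(W_j)}\ge h\left(1-\frac h{g(M)}\right).$$

Unless the OA escapes at time $0$, we have $W_0\ge|z(0)|\ge(L-R)_+$. Summing over $j$ and letting $h\to0$ gives the first bound. The second follows from $g\ge g(M)$. ∎

## 5. Characterization of the solution based on $\rho$, $R$ and $L$

*Proof of Theorem 1.* Inequality (2) is Proposition 1. Suppose that $R\ge R_*$. If $\rho\le1$, the DDR follows $P(\rho t)$ and stays within distance $R_*$ forever.

If $\rho>1$, put $t_0=\sqrt{R^2-R_*^2}$ and let the DDR follow $P(t+t_0)$. By (2), its squared distance to the OA is at most $R_*^2+((\rho-1)t-t_0)^2$. This is at most $R^2$ until $t=2t_0/(\rho-1)$.

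For the upper bound, let the OA run straight at full speed. The component of its relative position along its course grows at rate at least $\rho-1$. Under surveillance this component lies in $[-R,R]$.

Part (b) follows from Proposition 4, since any OA with $\rho\ge\rho_0$ can move at speed $\rho_0$. ∎

*Proof of Theorem 2.* The upper bound in (a) and the finiteness in (b) follow from Proposition 5 and (13).

For the other bounds, choose $h$ as in Proposition 2 with $5h\le R-R_*$. Let $B$ be the largest multiple of 6 with $2B+5\le L$. For large $L$ the proposition applies, and $\kappa\le C/L^2$.

If $\rho\le1-\kappa$, then $(1+\kappa)\rho\le1$. The trajectory $P((1+\kappa)\rho t)$ therefore satisfies (1). It uses preview at most $L$ and maintains surveillance forever.

If $\rho\ge1$, the trajectory $P(t)$ uses preview at most $L$. It maintains surveillance while $(\rho-(1+\kappa)^{-1})t\le h$. Hence $T\ge h/(\rho-1+\kappa)$. ∎

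*Proof of Theorem 3.* Let $A=\sqrt R\ge32$ and $M=L+R$. Let $f(y)$ be the integrand in (3), and let $I$ be the integral. The function $f$ is nondecreasing, and $f(y)/y^2$ is nonincreasing. Therefore

$$I\ge\int_{M-R/2}^Mf\,dy\ge\frac R8f(M). \tag{14}$$

By (13), $1/g(y)\le f(y+1)$. Proposition 5 and (14) give

$$T\le I+3f(M+3)\le I+12f(M)\le(1+96/R)\,I .$$

For the lower bound, suppose first that $\rho\le A/2$. For $y\ge2A$,

$$\rho-1+\frac{\rho\beta}{y^2}=(\rho-1)\left(1+\frac\beta{y^2}\right)+\frac\beta{y^2}\le\frac{1+32/A}{f(y)} .$$

The interval $[y_0,y_1]$ omits a length of at most $14A$ from $[(L-R)_+,M]$. Proposition 3 and (14) give

$$T\ge\frac{I-14Af(M)}{1+32/A}\ge\left(1-\frac{144}A\right)I .$$

If $\rho>A/2$, let the DDR stand still at $\gamma(\min(L,R))$. Then $T\ge(R+\min(L,R))/\rho$, whereas $I\le(R+\min(L,R))/(\rho-1)$. Hence $T\ge(1-2/A)I$. ∎

## 6. Examples

First, let an equally fast OA travel around a large square. The DDR drives abreast of it along the concentric square whose sides are moved inward by $\pi/4$. It reaches each corner $\pi/4$ time units before the OA reaches its own, rotates in place for time $\pi/2$, and leaves abreast of the OA again. The greatest separation is $\sqrt2\cdot\pi/4=R_*$. Theorem 1 says that no other route, however irregular, demands a larger radius.

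Second, take the values $V_r^{\max}=1$ m/s, $b=1$ m and $r_d=7$ m used in [1].

| $V_a^{\max}$ | Information | Optimal surveillance time |
|---|---|---|
| 2 m/s | announced route | between 13.82 s and 14 s (Theorem 1) |
| 1 m/s | announced route | infinite (Theorem 1) |
| 1 m/s | no preview | less than 396 s (Proposition 5) |

The last bound holds for every $\rho\ge1$. By contrast, radial flight along the DDR's axis, the motion assigned to the Universal Surface in [1], gains only $\rho-1$ per unit time. It therefore cannot be optimal along a segment of a given length once $\rho$ is close enough to 1.

## 7. Conclusions and future work

At equal speeds, the radius $\pi b/(2\sqrt2)$ separates two behaviors. Below it, the OA escapes in bounded time along a route that it announces in advance. Above it, the surveillance time grows as the square of the preview and is infinite when the whole route is known. For large radii, formula (3) describes the passage from equal speeds to a faster evader.

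Three questions remain open. The first is the growth of $T(1,R_*,L)$ at the critical radius itself. The second is the exact value of the announced-route game for a faster OA, between the bounds of Theorem 1. The third is the critical radius when the DDR must also keep the OA outside a body of radius $b$. Translating the trajectory of Theorem 1 by a vector of length $1+R_*$ shows that $r_d=(1+\pi/\sqrt2)\,b$ is enough for that task.
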